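\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\E}}
\newcommand{\NK}{\lceil N/K\rceil}

\title{A Short Convergence Proof for Federated Latest Averaging\\ under Intermittent Client Availability}
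\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, clients come and go while the model is being trained. Federated Latest Averaging (FedLaAvg), due to Yan et al., copes with this by reusing the last stochastic gradient of every absent client. Their main theorem gives a rate of $O(E^{1/2}/(N^{1/4}T^{1/2}))$ on non-convex objectives, for $T$ iterations and $N$ clients that are each available once in every $E$ iterations. Much of its proof controls the correlation between the model and the reused noise. We give a proof in which this correlation never arises. An auxiliary sequence receives each noise vector once, when it is drawn, multiplied by the number of times the algorithm will use it. This sequence stays close to the model, and the usual descent argument for SGD applies to it. The proof takes about a page. It covers the full range of learning rates and the zero initialization of the stored gradients, and its bound is never larger than the original one. It also extends to multiple local iterations.
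\end{abstract}

\section{Introduction}
\label{sec:introduction}

Federated Learning (FL) trains one model on data that remain with many separate clients~\cite{fedavg}. The clients are often mobile devices, which can take part only at certain times. A server that averages the gradients of whoever is present therefore gives too much weight to the clients that are present most often.

Yan et al.~\cite{yan} formalized this situation as \emph{intermittent client availability} and proposed Federated Latest Averaging (FedLaAvg). Like the incremental aggregated gradient method~\cite{iag}, it moves along the average of the most recent gradients of all clients. Their main result~\cite[Theorem~3]{yan}, restated in~\eqref{eq:original} below, bounds the average squared gradient norm on $L$-smooth non-convex objectives for every learning rate $\gamma\le 1/(2L)$.\footnote{Theorem numbers and comparisons refer to the arXiv version of~\cite{yan}.}

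Two things make FedLaAvg harder to analyze than SGD. First, a stored gradient has already moved the model by the time it is reused, so its noise does not drop out of the descent inequality in expectation. Second, the stored gradients start at zero, so the first updates omit some clients altogether.

Earlier analyses of FedLaAvg and its relatives fall into two groups. The first group \textbf{allows noisy gradients}. After four lemmas and a corollary, Yan et al.\ go back to the oldest iterate still represented in the average, split the inner product of the descent inequality into three parts, estimate each part, and transfer the result to the current iterate. They treat every stored vector as an unbiased gradient, which leaves the initial zeros unaddressed. Later work removes their bounded gradient assumption and obtains a linear speedup in the number of clients. Gu et al.~\cite{mifa} assume instead Lipschitz Hessians, almost surely bounded noise, and bounded dissimilarity. Wang et al.~\cite{dude} need none of these; they also split the inner product at the oldest iterate, and then control sums over a window of past gradients. Both papers require every client to participate in the first iteration. You and Pu~\cite{fedsum} allow zero initialization, with an additional term in the bound. The second group \textbf{assumes exact local gradients}, so that the first difficulty is absent. Here Zhu et al.~\cite{zhu} recently gave a short proof, based on a Lyapunov function over a window of past gradients and a separate burn-in analysis. The results of~\cite{dude,fedsum,zhu} use learning rates of order at most $1/(L\tau)$, where $\tau$ is the maximum delay.

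We remove the correlation by a change of variables. The number of times that a gradient will be used depends only on the availability pattern. We may therefore follow an auxiliary sequence that receives all copies of a noise vector at the moment it is drawn, when it still has conditional mean zero. This is an instance of perturbed iterate analysis~\cite{mania,stich}, and two earlier uses of that method are close to ours. For asynchronous SGD, Mishchenko et al.~\cite{mishchenko} let a virtual iterate receive each gradient when its computation starts, with the step size it will get later. The standard auxiliary sequence for momentum SGD (see, e.g.,~\cite{yu}) likewise applies the total future weight of a gradient at once. In our sequence only the noise is moved forward in time. The exact gradients stay in place, so every step still weighs all clients equally. The contributions of this paper are the following.
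\begin{itemize}
\item We prove the main theorem of~\cite{yan}, under its own assumptions and with its constants, from one counting lemma, two distance estimates, and one descent inequality. The counting lemma and the easier distance estimate are those of~\cite{yan}, and we reprove them. There is no correlation term to estimate and no window of past gradients to track.
\item The same auxiliary sequence absorbs the zero initialization, so no initial full round or burn-in analysis is needed.
\item Our bound is somewhat sharper than the original. It gives the sublinear speedup of~\cite{yan} as well as a linear speedup of the kind known from~\cite{mifa,dude,fedsum}, and the argument carries over to the communication round-based setting.
\end{itemize}

\section{Problem Formulation}
\label{sec:formulation}

We work in the setting of~\cite{yan}, with the client weights absorbed into the local objectives. The $N$ clients minimize
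\[
f(\x)=\frac1N\sum_{i=1}^N f_i(\x),\qquad \x\in\R^m,
\]
starting from $\x^0$, and we write $B=f(\x^0)-\inf f<\infty$. The stochastic gradient of client $i$ in iteration $t\ge1$ is $\g_i^t=\nabla F(\x^{t-1};\xi_i^t)$. The samples $\xi_i^t\sim\D_i$ are independent, and $\E_{\xi\sim\D_i}\nabla F(\x;\xi)=\nabla f_i(\x)$. We regard $\g_i^t$ as defined whether or not the client computes it. Let $\CC^t$ be the set of clients available in iteration $t$.

\begin{assumption}\label{as:smooth}
Smoothness: every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:variance}
Bounded variance: $\E_{\xi\sim\D_i}\norm{\nabla F(\x;\xi)-\nabla f_i(\x)}^2\le\sigma^2$ for all $i$ and $\x$.
\end{assumption}
\begin{assumption}\label{as:gradient}
Bounded gradient: $\E_{\xi\sim\D_i}\norm{\nabla F(\x;\xi)}^2\le G^2$ for all $i$ and $\x$.
\end{assumption}
\begin{assumption}\label{as:available}
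Minimal availability: for every $t\ge1$, each client belongs to $\CC^t\cup\dots\cup\CC^{t+E-1}$.
\end{assumption}

The sets $\CC^t$ are otherwise arbitrary, but they do not depend on the samples. The same convention is implicit in~\cite{yan}, whose proof treats participation times as constants. If the sets or $\x^0$ are random and independent of the samples, we condition on them and average the final bound.

For a random vector $\mathbf{v}$, put $\rms{\mathbf{v}}=(\E\norm{\mathbf{v}}^2)^{1/2}$. This norm comes from the inner product $\E\langle\cdot,\cdot\rangle$, and \emph{orthogonal} always refers to that inner product.

\section{Algorithm Description}
\label{sec:algorithm}

Algorithm~\ref{alg:main} states FedLaAvg. The index $T_i^t$ is the last iteration up to $t$ in which client $i$ participated, and it is $0$ if there was none. The implementation in~\cite{yan} maintains the sum in Line~6 by uploading gradient differences, which produces the same iterates. As in~\cite{yan}, $K\ge1$ clients participate in each iteration. Appendix~\ref{app:few} covers iterations with fewer available clients.

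\begin{algorithm}[ht]
\caption{Federated Latest Averaging~\cite{yan}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x^0$, horizon $T$, learning rate $\gamma$, number of participants $K=\beta N$.
\STATE Set $\g_i^0=\mathbf{0}$ and $T_i^0=0$ for all $i$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Let $\B^t$ consist of the $K$ clients in $\CC^t$ with the smallest $T_i^{t-1}$, breaking ties by any fixed rule.
\STATE For $i\in\B^t$, compute $\g_i^t$ and set $T_i^t=t$. For $i\notin\B^t$, set $T_i^t=T_i^{t-1}$.
\STATE $\x^t=\x^{t-1}-\frac{\gamma}{N}\sum_{i=1}^N\g_i^{T_i^t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $I=\NK E-1$. The theorem that we reprove~\cite[Theorem~3]{yan} states that, under Assumptions~\ref{as:smooth}--\ref{as:available} and for $0<\gamma\le1/(2L)$,
\begin{equation}\label{eq:original}
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\x^{t-1})}^2
\le
\frac{2\gamma IL(G^2+\sigma^2)}{\sqrt N}
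+\Bigl(4+\frac{2}{1-2\gamma L}\Bigr)\gamma^2I^2L^2G^2
+\frac{4\gamma L\sigma^2}{N}
+\frac{4B}{\gamma T}.
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}

We separate each stored vector into an exact gradient and an error. With the convention $\x^{-1}=\x^0$, let
\[
\h^t=\frac1N\sum_{i=1}^N\nabla f_i(\x^{T_i^t-1}),
\qquad
\e_i^s=\g_i^s-\nabla f_i(\x^{s-1})\quad(s\ge0).
\]
The update then reads
\begin{equation}\label{eq:x}
\x^t=\x^{t-1}-\gamma\Bigl(\h^t+\frac1N\sum_{i=1}^N\e_i^{T_i^t}\Bigr).
\end{equation}
The error $\e_i^0=-\nabla f_i(\x^0)$ of an initial zero is deterministic. For $s\ge1$ we call $\e_i^s$ a \emph{noise}. It has mean zero given all samples of iterations $1,\dots,s$ other than $\xi_i^s$. Hence distinct noises are orthogonal, and $\e_i^s$ is orthogonal to every vector determined before iteration $s$. Since a second moment is a squared mean plus a variance, Assumptions~\ref{as:variance} and~\ref{as:gradient} give
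\begin{equation}\label{eq:moments}
\norm{\nabla f_i(\x)}\le G,\qquad \rms{\g_i^s}\le G,\qquad \rms{\e_i^s}\le\min\{\sigma,G\}\quad(s\ge1).
\end{equation}

\subsection{The Argument on a Two-Client Example}

The smallest case already shows the change of variables. The general proof does not depend on it.

\begin{example}\label{ex:two}
Let $N=2$ and $K=1$, with client 1 available in odd iterations and client 2 in even ones. Write $\e^t$ for the noise uploaded in iteration $t$, and put $\e^0=\e_2^0$. Every noise is used twice:
\[
\x^t=\x^{t-1}-\gamma\bigl(\h^t+\tfrac12\e^t+\tfrac12\e^{t-1}\bigr).
\]
The obstacle is the last term, because $\x^{t-1}$ depends on $\e^{t-1}$. The nearby point $\y^t=\x^t-\frac\gamma2(\e^t-\e^0)$ satisfies
\[
\y^0=\x^0,\qquad \y^t=\y^{t-1}-\gamma(\h^t+\e^t).
\]
This recursion contains neither reused noise nor the initial error.
\end{example}

\subsection{Convergence on General Non-Convex Functions}

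The selection rule enters only through the following bound on the age of a stored vector. The statement and the counting argument are from~\cite[Lemma~1]{yan}.

\begin{lemma}\label{le:age}
Under Assumption~\ref{as:available}, $t-T_i^t\le I$ for all $i$ and $t$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{le:age}]
Otherwise some client $i$ is not selected during $I+1=\NK E$ consecutive iterations. It is available in at least $\NK$ of them, and each time $K$ other clients are preferred to it. A client that has been preferred once has a later index than $i$, so it is not preferred again in this period. This gives $K\NK\ge N$ distinct clients other than $i$, which is impossible.
\end{proof}

\begin{theorem}\label{the:main}
Under Assumptions~\ref{as:smooth}--\ref{as:available}, for every $T\ge1$ and $0<\gamma\le1/(2L)$, FedLaAvg satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\x^{t-1})}^2
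\le
\underbrace{6\gamma^2I^2L^2G^2\vphantom{\frac{B}{\gamma}}}_{\text{staleness}}
+\underbrace{\frac{2\gamma(I+1)L\sigma^2}{N}\vphantom{\frac{B}{\gamma}}}_{\text{noise}}
+\underbrace{\frac{4B}{\gamma T}}_{\text{initial gap}}.
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Let $n_i^s=\#\{1\le t\le T: T_i^t=s\}$ be the number of times that $\g_i^s$ is used. These numbers are deterministic and $\sum_{s\ge0} n_i^s=T$. By Lemma~\ref{le:age}, $n_i^s\le I+1$ and $n_i^0\le I$. Define
\begin{equation}\label{eq:y}
\y^0=\x^0,\qquad
\y^t=\y^{t-1}-\gamma(\h^t+\z^t),\qquad
\z^t=\frac1N\sum_{i=1}^N n_i^t\,\e_i^t .
\end{equation}

\emph{Distances.}
By~\eqref{eq:moments}, each step of the algorithm has $\rms{\x^t-\x^{t-1}}\le\gamma G$. The triangle inequality, smoothness, and Lemma~\ref{le:age} therefore give
\begin{equation}\label{eq:stale}
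\rms{\h^t-\nabla f(\x^{t-1})}\le\frac LN\sum_{i=1}^N\rms{\x^{T_i^t-1}-\x^{t-1}}\le\gamma ILG .
\end{equation}
Next, subtract~\eqref{eq:y} from~\eqref{eq:x} and sum up to iteration $t$. The vectors $\h$ cancel. So does every noise $\e_i^s$ that has been overwritten, since both sequences have received it $n_i^s$ times. Only the initial errors and the currently stored noises remain:
\[
\x^t-\y^t=\frac\gamma N\sum_{i=1}^N\min\{t,n_i^0\}\,\nabla f_i(\x^0)
+\frac\gamma N\sum_{i:\,T_i^t\ge1}k_i^t\,\e_i^{T_i^t},
\]
where $k_i^t\le I$ counts the uses of $\g_i^{T_i^t}$ after iteration $t$. The first sum is deterministic. It has at most $N-1$ nonzero terms, because $n_i^0=0$ for $i\in\B^1$. The terms of the second sum are orthogonal to it and to each other. By~\eqref{eq:moments},
\begin{equation}\label{eq:close}
\rms{\x^t-\y^t}^2\le\gamma^2I^2G^2\,\frac{(N-1)^2+N}{N^2}\le\gamma^2I^2G^2 .
\end{equation}

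\emph{Descent.}
Fix $t$, and write $\va=\nabla f(\x^{t-1})$, $\p=\nabla f(\y^{t-1})$, and $\h=\h^t$. Both $\p$ and $\h$ are determined before iteration $t$, so they are orthogonal to $\z^t$. Thus
\begin{align*}
\E f(\y^t)-\E f(\y^{t-1})-\frac{\gamma^2L}{2}\rms{\z^t}^2
&\overset{(a)}{\le}-\frac\gamma4\,\E\bigl[4\langle\p,\h\rangle-\norm{\h}^2\bigr]\\
&\overset{(b)}{\le}-\frac\gamma4\,\E\bigl[\norm{\va}^2-3\norm{\p-\va}^2-3\norm{\h-\va}^2\bigr]\\
&\overset{(c)}{\le}-\frac\gamma4\bigl(\E\norm{\nabla f(\x^{t-1})}^2-6\gamma^2I^2L^2G^2\bigr).
\end{align*}
Here (a) is the smoothness inequality $f(\y+\mathbf{v})\le f(\y)+\langle\nabla f(\y),\mathbf{v}\rangle+\frac L2\norm{\mathbf{v}}^2$, together with $\gamma^2L/2\le\gamma/4$. Step (b) drops the last three squares in the identity
\[
4\langle\p,\h\rangle-\norm{\h}^2+3\norm{\p-\va}^2+3\norm{\h-\va}^2
=\norm{\va}^2+\norm{\p}^2+\norm{\p+\h-\va}^2+\norm{\p+\h-2\va}^2 .
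\]
Step (c) uses~\eqref{eq:stale}, \eqref{eq:close}, and $\norm{\p-\va}\le L\norm{\y^{t-1}-\x^{t-1}}$.

Now sum over $t=1,\dots,T$. The function values telescope to $\E f(\y^T)-f(\x^0)\ge-B$, and orthogonality gives
\[
\sum_{t=1}^T\rms{\z^t}^2\le\frac{\sigma^2}{N^2}\sum_{i=1}^N\sum_{t=1}^T(n_i^t)^2\le\frac{(I+1)T\sigma^2}{N}.
\]
Rearranging and dividing by $\gamma T/4$ proves~\eqref{eq:main}. Finally, \eqref{eq:original} follows because $6\le4+2/(1-2\gamma L)$ and $2(I+1)/N\le 2I/\sqrt N+4/N$.
\end{proof}

Under full participation, $I=0$ and $\y^t=\x^t$, and the proof reduces to the usual analysis of mini-batch SGD. In general, the speedup depends on how the learning rate scales with $N$. Recall that $\beta=K/N$.

\begin{corollary}\label{co:rate}
Let $0\le\alpha\le1/2$, and suppose that $\gamma=\frac{N^\alpha}{2L}\sqrt{\frac{\beta}{ET}}$ is at most $1/(2L)$. Then
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\x^{t-1})}^2
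\le\frac{8LB+2\sigma^2}{N^\alpha}\sqrt{\frac{E}{\beta T}}+\frac{6G^2N^{2\alpha}E}{\beta T}.
\]
For $T\ge EN^{6\alpha}/\beta$, the right side is at most $(8LB+2\sigma^2+6G^2)\,E^{1/2}/(\beta^{1/2}N^\alpha T^{1/2})$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{co:rate}]
See Appendix~\ref{app:rate}.
\end{proof}

The choice $\alpha=1/4$ is the learning rate of~\cite[Corollary~1]{yan}. It recovers the rate $O(E^{1/2}/(N^{1/4}T^{1/2}))$ with the same threshold on $T$. The choice $\alpha=1/2$ gives a linear speedup for fixed $\beta$ and $E$.

\section{Extension to Communication Round-Based Setting}
\label{sec:rounds}

In the round-based version of FedLaAvg, availability, selection, and the indices $T_i^r$ refer to rounds $r=1,\dots,R$. A client selected in round $r$ starts from the global model $\w^{r-1}$ and takes $C$ local SGD steps with learning rate $\gamma$ and independent samples. Let $\bar\g_i^r$ be the mean of its $C$ stochastic gradients, with $\bar\g_i^0=\mathbf{0}$. The server performs the update
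\begin{equation}\label{eq:round}
\w^r=\w^{r-1}-\frac{\eta}{N}\sum_{i=1}^N\bar\g_i^{T_i^r},
\qquad \eta=\gamma C,\qquad \w^0=\x^0 .
\end{equation}
Yan et al.\ measure the gradient at an intermediate point $\x^{rC-1}$. It is obtained from $\w^{r-1}$ by applying, in~\eqref{eq:round}, only the first $C-1$ of the $C$ terms of each stored mean. We use the same point.

\begin{theorem}\label{the:rounds}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:gradient} hold, and that Assumption~\ref{as:available} holds for rounds. For every $\gamma>0$,
\[
\frac1R\sum_{r=1}^R\E\norm{\nabla f(\x^{rC-1})}^2
\le14\eta^2(I+1)^2L^2G^2+\frac{4\eta(I+1)LG^2}{N}+\frac{8B}{\eta R}.
\]
For $\gamma=\frac{N^{1/4}}{2LC}\sqrt{\frac{\beta}{ER}}$, the right side is at most
\[
\frac{16LB+4G^2}{N^{1/4}}\sqrt{\frac{E}{\beta R}}+\frac{14G^2N^{1/2}E}{\beta R},
\]
which gives the rate of~\cite[Theorem~4]{yan}.
\end{theorem}
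\begin{proof}[Proof of Theorem~\ref{the:rounds}]
See Appendix~\ref{app:rounds}.
\end{proof}

\section{Conclusion}

We have shown that the iterates of FedLaAvg stay within root mean square distance $\gamma IG$ of a sequence driven by stale exact gradients and fresh noise. The convergence theorem of Yan et al.\ follows from the SGD descent argument for that sequence. Reuse affects the noise term only through the sum of the squared usage counts, and the zero initialization is a bounded deterministic shift.

\appendix

\section{Supplementary Proofs for the Convergence of FedLaAvg}

\subsection{Proof of Corollary~\ref{co:rate}}
\label{app:rate}

\begin{proof}[Proof of Corollary~\ref{co:rate}]
Put $\rho=\sqrt{E/(\beta T)}$. Since $I+1=\lceil1/\beta\rceil E\le2E/\beta$, we have
\begin{equation}\label{eq:substitute}
\gamma(I+1)L\le N^\alpha\rho,\qquad \frac1{\gamma T}=2LN^{-\alpha}\rho .
\end{equation}
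The right side of~\eqref{eq:main} is therefore at most $6G^2N^{2\alpha}\rho^2+2\sigma^2N^{\alpha-1}\rho+8LBN^{-\alpha}\rho$. The first claim follows from $N^{\alpha-1}\le N^{-\alpha}$. If $T\ge EN^{6\alpha}/\beta$, then $\rho\le N^{-3\alpha}$, so $N^{2\alpha}\rho^2\le N^{-\alpha}\rho$. This gives the second claim.
\end{proof}

\subsection{Iterations with Fewer than $K$ Available Clients}
\label{app:few}

Suppose that the server selects all of $\CC^t$ whenever $|\CC^t|<K$. Lemma~\ref{le:age} is unaffected, since an available client is still passed over only in favor of $K$ others. The proof of Theorem~\ref{the:main} needs nothing else about the number of participants except $\B^1\ne\emptyset$. Hence~\eqref{eq:main} holds whenever some client is available in the first iteration.

The original bound~\eqref{eq:original} holds even if $\CC^1=\emptyset$. In that case the fraction in~\eqref{eq:close} becomes $1+1/N$, which adds $3\gamma^2I^2L^2G^2/N$ to~\eqref{eq:main}. If $\gamma IL\le2/3$, this is at most $2\gamma ILG^2/\sqrt N$, a term of~\eqref{eq:original} that we have not used. If $\gamma IL>2/3$, the right side of~\eqref{eq:original} is at least $G^2$, and the bound follows from $\norm{\nabla f}\le G$.

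\section{Convergence Proof for the Communication Round-Based Setting}
\label{app:rounds}

\begin{proof}[Proof of Theorem~\ref{the:rounds}]
If $\eta L>1/2$, the first bound is at least $G^2$ and holds trivially. Assume that $\eta L\le1/2$. As before, we regard $\bar\g_i^r$ as defined for every client. For $r\ge1$, let $\vm_i^r$ be its conditional expectation given the samples of earlier rounds, and let $\vm_i^0=\nabla f_i(\x^0)$. Put
\[
\h^r=\frac1N\sum_{i=1}^N\vm_i^{T_i^r},\qquad \e_i^r=\bar\g_i^r-\vm_i^r .
\]
Then~\eqref{eq:round} has the form~\eqref{eq:x} with learning rate $\eta$. The vector $\h^r$ is determined before round $r$, and $\e_i^0=-\nabla f_i(\x^0)$. The local runs of one round are conditionally independent given the earlier rounds, so the noises have the same orthogonality properties as in Section~\ref{sec:analysis}. Moreover, $\rms{\e_i^r}\le\rms{\bar\g_i^r}\le G$ for $r\ge1$, so~\eqref{eq:moments} holds with $G$ in place of $\sigma$.

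Every local iterate $\mathbf{v}$ of round $r$ satisfies $\rms{\mathbf{v}-\w^{r-1}}\le\eta G$. By unbiasedness, $\vm_i^r$ is the conditional expectation of the mean of $\nabla f_i(\mathbf{v})$ over the $C$ local iterates at which client $i$ takes gradients. Smoothness and Jensen's inequality give
\[
\rms{\vm_i^r-\nabla f_i(\w^{r-1})}\le\eta LG .
\]
This also holds for $r=0$, with $\w^{-1}=\w^0$. Consequently~\eqref{eq:stale} becomes $\rms{\h^r-\nabla f(\w^{r-1})}\le\eta(I+1)LG$.

The rest of the proof of Theorem~\ref{the:main} uses only the properties just listed, and it yields
\[
\frac1R\sum_{r=1}^R\E\norm{\nabla f(\w^{r-1})}^2
\le6\eta^2(I+1)^2L^2G^2+\frac{2\eta(I+1)LG^2}{N}+\frac{4B}{\eta R}.
\]
Since $\rms{\x^{rC-1}-\w^{r-1}}\le\eta G$, we also have
\[
\E\norm{\nabla f(\x^{rC-1})}^2\le2\,\E\norm{\nabla f(\w^{r-1})}^2+2\eta^2L^2G^2 .
\]
These two inequalities prove the first bound. The second follows from~\eqref{eq:substitute}, with $(\eta,R)$ in place of $(\gamma,T)$ and $\alpha=1/4$.
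\end{proof}

\end{document}
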